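\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}

\begin{document}

\title[An iterated logarithm law for stable approximation]{A Law of the Iterated Logarithm for Stable Polynomial Approximation under Random Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the largest degree $m$ at which polynomials on $[-1,1]$ can be stably recovered from the first $n$ terms of one infinite i.i.d.\ sequence. The sampling density is a Jacobi weight with $\max\{\alpha,\beta\}>-1/2$, times a positive continuous function. We state the results here for uniform sampling, whose familiar threshold is $m\asymp\sqrt n$. Almost surely, this threshold fails in both directions. Under a bound $C>1$ on the ratio of the supremum norm to the discrete supremum norm, the largest stable degree has lower envelope $\frac12\arccosh(C)\sqrt{n/\log\log n}$. If the bound tends to infinity slowly, its upper envelope is $\frac{\pi}{\sqrt2}\sqrt{n\log\log n}$, and the same upper envelope holds for the $L^2$ condition number of least squares. This yields an almost sure impossibility theorem with exact constants. The main step shows that for $\sqrt n\ll m\ll n$, again with a slowly growing bound, least squares is stable with probability $\exp(-(2/\pi^2+o(1))m^2/n)$. In the same setting, $(2/\pi^2+o(1))m^2/n$ extra points are necessary and sufficient to stabilize a typical sample.
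\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}
Let $x_1,x_2,\dots$ be i.i.d.\ points of $X=[-1,1]$ with law ${\rm d}\rho_X=\mu(x)\,{\rm d}x$, and suppose that a function is to be approximated from its values at the first $n$ of them. Throughout the paper,
\begin{equation}\label{weight}
\mu(x)=g(x)(1-x)^\alpha(1+x)^\beta,\qquad \alpha,\beta>-1,\qquad \gamma:=\max\{\alpha,\beta\}>-\tfrac12,
\end{equation}
where $g$ is continuous and positive on $X$.

Write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the norms of $L^2(X,\rho_X)$ and $L^\infty(X)$. Their discrete versions are $\|f\|_{n,2}^2=\frac1n\sum_{i\le n}|f(x_i)|^2$ and $\|f\|_{n,\infty}=\max_{i\le n}|f(x_i)|$. For $m<n$, let $P_m^n$ be the discrete least squares projection onto the space $\mathbb P_m$ of polynomials of degree at most $m$. Following Xu and Zhang \cite{XZ}, we measure stability by
\begin{equation}\label{kappa}
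\kappa_2(P_m^n)=\sup_{0\ne p\in\mathbb P_m}\frac{\|p\|}{\|p\|_{n,2}},\qquad
B(n,m)=\sup_{0\ne p\in\mathbb P_m}\frac{\|p\|_\infty}{\|p\|_{n,\infty}}.
\end{equation}
The first quantity is the $L^2$ condition number of $P_m^n$ \cite[Lemma 2.3]{XZ}. Neither changes if complex coefficients are allowed. A statement about $\kappa(n,m)$ is meant to hold for each of the two. We put
\[
a:=1+2\gamma>0,\qquad \lambda:=\left(\frac{m^{a+1}}{n}\right)^{1/a}.
\]
For uniform sampling, $a=1$ and $\lambda=m^2/n$.

\subsubsection{Exceptional samples}
The theorem of Cohen, Davenport and Leviatan \cite{CDL} shows that $\kappa_2(P_m^n)$ is bounded with high probability once $n/\log n$ exceeds a suitable multiple of $m^{a+1}$. For uniform sampling at fixed confidence, Kane, Karmalkar and Price \cite{KKP} found that order $m^2$ samples are necessary and sufficient for robust recovery in the supremum norm. Below the critical rate, the following is known.

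\begin{theorem}[{\cite[Lemma 3.1, Corollary 3.1]{XZ}}]\label{thm:XZ}
There is $c>0$ such that, for each $s>0$, the bound $B(n,m)\ge c\exp(c\lambda n^{-s/a})$ holds with probability $1-O(n^{-s})$. If $g$ is constant, the same is true of $m^{1+\gamma}\kappa_2(P_m^n)$.
\end{theorem}

Thus the critical rate is $n\asymp m^{a+1}$, up to a logarithm, as it is for nodes placed at the quantiles of $\mu$ \cite{CR,APS}. For equispaced nodes, very precise estimates are available \cite{Rak,Kui}. Random samples, however, can be stable far below the critical rate and unstable far above it. Theorem \ref{thm:XZ} bounds the probability of the first event only by a power of $n$.

\medskip
\textbf{Question I.} \emph{How likely is a sample to behave contrary to its sampling rate? If it is unstable, how many points must be added to make it stable?}

\subsubsection{The impossibility theorem along a sample sequence}
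An approximation procedure is a map $\phi_n:C(X)\to C(X)$, possibly nonlinear, such that $\phi_n(f)$ depends on $f$ only through $f(x_1),\dots,f(x_n)$. Its condition number is
\[
\kappa_\infty(\phi_n)=\sup_f\lim_{\delta\to0^+}\sup_{0<\|f'-f\|_{n,\infty}\le\delta}\frac{\|\phi_n(f')-\phi_n(f)\|_\infty}{\|f'-f\|_{n,\infty}}.
\]
Platte, Trefethen and Kuijlaars \cite{PTK} proved that stable procedures on equispaced nodes cannot recover analytic functions at a rate $\exp(-cn^\tau)$ with $\tau>1/2$. Adcock, Platte and Shadrin \cite{APS} found the critical exponent $\tau=1/(a+1)$ for the quantiles of $\mu$. Xu and Zhang \cite[Theorem 1.5]{XZ} excluded larger exponents, in probability, for random nodes.

The last result treats one $n$ at a time. When data accumulate, the same sequence is used for every $n$, and rare events may recur infinitely often.

\medskip
\textbf{Question II.} \emph{Is $\exp(-cn^{1/(a+1)})$ the optimal stable rate along almost every sample sequence? If not, what replaces it?}

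\subsection{Our contribution}
Put $A_+=2^{\beta-\alpha}g(1)$ if $\alpha=\gamma$, and $A_+=\infty$ otherwise. Put $A_-=2^{\alpha-\beta}g(-1)$ if $\beta=\gamma$, and $A_-=\infty$ otherwise. Define
\[
K_1=\frac{a^2}{a+1}\cdot\frac{A_+^{-1/a}+A_-^{-1/a}}{\pi^{1+1/a}},\qquad K_2=\frac{\min\{A_+,A_-\}}{a+1}.
\]
For uniform sampling, $K_1=2/\pi^2$ and $K_2=1/4$.

\subsubsection{Answer for Question I}
Let $\omega(x)=1/(\pi\sqrt{1-x^2})$. For $0<\xi<1$, set
\[
F(\xi)=\min\left\{\int_X u\log\frac u\mu:\ \int_Xu=1,\ u\ge\xi\omega\right\},\qquad
\Delta(\xi)=\int_X(\xi\omega-\mu)_+ .
\]
Lemma \ref{lem:F} gives the minimizer explicitly. It also shows that
\begin{equation}\label{asym}
nF(m/n)\sim K_1\lambda,\qquad n\Delta(m/n)\sim K_1\lambda/a\qquad\text{as }m/n\to0 .
\end{equation}

\begin{theorem}\label{thm:below}
Assume \eqref{weight}, and let $\xi_0,\delta\in(0,1)$. There are $C,c,\lambda_0>0$ such that, whenever $m\le\xi_0n$ and $\lambda\ge\lambda_0$,
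\[
e^{-(1+\delta)nF(m/n)}\le P\big(\kappa(n,m)\le C\big)\le P\big(\kappa(n,m)\le e^{c\lambda}\big)\le e^{-(1-\delta)nF(m/n)} .
\]
\end{theorem}

In this range, the theorem removes the factors $n^{-s/a}$ and $m^{1+\gamma}$ from Theorem \ref{thm:XZ}, and replaces $O(n^{-s})$ by the exact exponential rate. It allows $\lambda$ to grow arbitrarily slowly. This is essential for Question II, where $\lambda\asymp\log\log n$.

In the next theorem, $\kappa$ is computed from \eqref{kappa} on the enlarged set of nodes, with equal weights and with $\rho_X$ unchanged. The added points may depend on the sample.

\begin{theorem}\label{thm:repair}
Assume \eqref{weight}, and let $\xi_0,\delta\in(0,1)$. There are $C,c>0$ such that, with probability tending to one as $\lambda\to\infty$ with $m\le\xi_0n$:
\begin{enumerate}
\item[(i)] one can add at most $(1+\delta)n\Delta(m/n)$ points so that $\kappa\le C$;
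\item[(ii)] every addition of at most $(1-\delta)n\Delta(m/n)$ points leaves $\kappa>e^{c\lambda}$.
\end{enumerate}
\end{theorem}

For example, if $k$ designed points are added to $n$ uniform samples and $1\ll k\ll n$, the transition from stability to instability occurs at $m\sim\pi\sqrt{nk/2}$.

Above the critical rate, we obtain the exact exponent for each fixed bound on $B(n,m)$.

\begin{theorem}\label{thm:above}
Assume \eqref{weight}, and fix $C>1$. If $m\to\infty$ and $n/m^{a+1}\to\infty$, then
\[
\log P\big(B(n,m)>C\big)\sim-K_2(\arccosh C)^{a+1}\frac{n}{m^{a+1}} .
\]
\end{theorem}

\subsubsection{Answer for Question II}
The \emph{stable degree} is
\[
m_\kappa(n,C)=\max\{m<n:\kappa(n,m)\le C\}.
\]
We write $m_B(n,C)$ when $\kappa=B$. Its two envelopes are
\[
\underline m_n=\left(\frac{K_2\,n}{\log\log n}\right)^{\frac1{a+1}},\qquad
\overline m_n=n^{\frac1{a+1}}\left(\frac{\log\log n}{K_1}\right)^{\frac a{a+1}} .
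\]
For uniform sampling, $\underline m_n=\frac12\sqrt{n/\log\log n}$ and $\overline m_n=\frac\pi{\sqrt2}\sqrt{n\log\log n}$.

\begin{theorem}\label{thm:LIL}
Assume \eqref{weight}. Almost surely,
\begin{gather}
\liminf_{n\to\infty}\frac{m_B(n,C)}{\underline m_n}=\arccosh C\quad\text{for every }C>1,\label{liminf}\\
\lim_{C\to\infty}\limsup_{n\to\infty}\frac{m_\kappa(n,C)}{\overline m_n}
=\limsup_{n\to\infty}\frac{m_\kappa(n,C_n)}{\overline m_n}=1,\label{limsup}
\end{gather}
where $C_n\to\infty$ is any sequence with $\log C_n=o(\log\log n)$.
\end{theorem}

Let $E$ be the closed region bounded by the Bernstein ellipse with parameter $\sigma>1$. Let $\mathcal E_n(C)$ be the infimum of all $\varepsilon$ for which some procedure with $\kappa_\infty(\phi_n)\le C$ satisfies
\begin{equation}\label{acc}
\|f-\phi_n(f)\|_\infty\le\varepsilon\max_E|f|
\end{equation}
for every $f$ continuous on $E$ and analytic in its interior.

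\begin{corollary}\label{cor:imp}
Assume \eqref{weight}. Almost surely,
\begin{gather*}
\liminf_{n\to\infty}\frac{\log(1/\mathcal E_n(C))}{\underline m_n}=\arccosh(C)\log\sigma\quad\text{for every }C>1,\\
\lim_{C\to\infty}\limsup_{n\to\infty}\frac{\log(1/\mathcal E_n(C))}{\overline m_n}=\log\sigma .
\end{gather*}
\end{corollary}

So the first part of Question II has a negative answer in both directions. Almost surely, no uniformly stable sequence of procedures maintains a rate $\exp(-cn^{1/(a+1)})$ for all large $n$. Yet some uniformly stable sequence beats every such rate for infinitely many $n$.

\begin{remark}
We do not determine the upper limit in \eqref{limsup} for a fixed $C$, or the analogue of \eqref{liminf} for $\kappa_2$. Theorems \ref{thm:below} and \ref{thm:repair} do not cover $m/n\to1$.
\end{remark}

\begin{remark}
The constraint $u\ge\xi\omega$ is a Nyquist density condition. Such conditions, and the compactness and dimension arguments that we use for them, go back to Duffin and Schaeffer \cite{DS}, Beurling \cite{Beu} and Landau \cite{Lan}. Polynomial versions appear in \cite{OS,BO,Hua}. Here they are needed, with exponential bounds, in shrinking neighborhoods of the endpoints. The entropy minimization and change of measure follow the method of Sanov's theorem \cite{Csi}. The long endpoint gaps behind \eqref{liminf} are those of the iterated logarithm law for sample minima \cite{RS}, and such gaps were used as an obstruction in \cite{KKP}. The matching estimate rests on the sharp Remez inequality of Tikhonov and Yuditskii \cite{TY}.
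\end{remark}

\subsection{Organization}
Section \ref{sec:pre} collects facts about the weight and two known inequalities. Section \ref{sec:count} relates stability to local counts of nodes. Theorems \ref{thm:below} and \ref{thm:repair} are proved in Section \ref{sec:below}, and Theorem \ref{thm:above} in Section \ref{sec:above}. Section \ref{sec:LIL} deduces the almost sure results.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We identify a node $x_i$ with its angle $\theta_i=\arccos x_i$. The angles have density
\[
v(\theta)=\mu(\cos\theta)\sin\theta=G(\theta)\,\theta^{1+2\alpha}(\pi-\theta)^{1+2\beta},
\]
where $G$ is continuous and positive on $[0,\pi]$. The density $\omega$ becomes the constant $1/\pi$. As $\theta\to0$, we have $v(\theta)/\theta^a\to A_+$ and $v(\pi-\theta)/\theta^a\to A_-$. Put
\[
\rho(J)=\int_Jv,\qquad d(\theta)=\min\{\theta,\pi-\theta\},\qquad \xi=\frac mn,\qquad h=\xi^{1/a}.
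\]
Then $\lambda=mh\le m$ and $n/m^{a+1}=\lambda^{-a}$. We fix $\xi_0\in(0,1)$ and set $\xi_1=(1+\xi_0)/2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\mu$, on $\xi_0$ and on any subscripts. The Chebyshev polynomial of degree $m$ is $T_m$.

Direct integration gives $\rho([s,t])\asymp(t-s)\,t^{1+2\alpha}(\pi-s)^{1+2\beta}$. It follows that
\begin{equation}\label{doubling}
v(\theta)\gtrsim d(\theta)^a,\qquad \rho(J)\lesssim(|J|/|I|)^{a+1}\rho(I)\quad\text{for intervals }I\subset J\subset[0,\pi].
\end{equation}
Fix $M=\lceil a\rceil+2$. Summing over dyadic enlargements of an interval $J$ gives
\begin{equation}\label{psi}
\int_0^\pi\psi_Jv\lesssim\rho(J),\qquad\text{where }\psi_J(\theta):=\left(1+\frac{\dist(\theta,J)}{|J|}\right)^{-M}.
\end{equation}
By Bernstein's inequality, $|p(\cos\theta)|\ge\frac12\|p\|_\infty$ on some interval of length $1/(2m)$. Hence \eqref{doubling} yields
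\begin{equation}\label{nik}
n\|p\|^2\gtrsim\lambda^{-a}\|p\|_\infty^2,\qquad p\in\mathbb P_m .
\end{equation}

\subsection{The functions $F$ and $\Delta$}
The integral $\int_0^\pi\max\{bv,\xi/\pi\}$ is at most $1$ for $b=1-\xi$ and at least $1$ for $b=1$. Choose $b=b_\xi\in[1-\xi,1]$ for which it equals $1$, and put
\[
U_\xi=\log^+\frac{\xi}{\pi bv},\qquad u_\xi=\max\{bv,\xi/\pi\}=bv\,e^{U_\xi}.
\]
By \eqref{doubling}, there is a constant $C_1$ such that
\begin{equation}\label{Ubound}
0\le(1-\pi v/\xi)_+\le U_\xi\le a\log^+(C_1h/d)\qquad\text{for }\xi\le\xi_1 .
\end{equation}

\begin{lemma}\label{lem:F}
The function $F$ is convex, and
\begin{equation}\label{Fformula}
F(\xi)=\int_0^\pi u_\xi\log\frac{u_\xi}v=\frac\xi\pi\int_0^\pi U_\xi+\log b_\xi .
\end{equation}
Moreover, \eqref{asym} holds, and $F(\xi)\asymp\Delta(\xi)\asymp\xi^{1+1/a}$ on $(0,\xi_1]$.
\end{lemma}

\begin{proof}
Entropy is convex and the constraint is linear in $(u,\xi)$, so $F$ is convex. For a probability density $u\ge\xi/\pi$,
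\[
\int u\log\frac uv=\int u\log\frac u{u_\xi}+\int uU_\xi+\log b\ge\frac\xi\pi\int U_\xi+\log b,
\]
with equality for $u=u_\xi$. This proves \eqref{Fformula}.

Let $\xi\to0$. Then $b\to1$ and $v(hs)/\xi\to A_+s^a$ for each $s>0$. By \eqref{Ubound} and dominated convergence,
\[
\frac1h\int_0^{\pi/2}U_\xi\to a(\pi A_+)^{-1/a},\qquad
\frac1h\int_0^{\pi/2}\Big(1-\frac{\pi bv}\xi\Big)_+\to\frac a{a+1}(\pi A_+)^{-1/a}.
\]
The second limit is unchanged if $b$ is replaced by $1$. The same limits, with $A_-$, hold on $[\pi/2,\pi]$. Since $1-b=\int(\xi/\pi-bv)_+$ and $n\xi h=\lambda$, we obtain \eqref{asym}. The last assertion follows because $F$ and $\Delta$ are finite and nondecreasing.
\end{proof}

\begin{lemma}\label{lem:step}
Let $\xi\le\xi_0$, and let $\chi$ be $U_\xi$ or $(1-\pi v/\xi)_+$. For $0<\eta<1/4$, partition $[0,\pi]$ into intervals $J$ with $\eta h\le|J|\le2\eta h$. Let $\chi_J$ be the infimum of $\chi$ on the interior of $J$, and let $\mathcal J=\{J:\chi_J>0\}$. Then $\sum_{\mathcal J}|J|\lesssim h$, and
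\[
\frac m\pi\sum_{J\in\mathcal J}\chi_J|J|\ge\frac m\pi\int_0^\pi\chi-o_\eta(1)\lambda,
\]
where $o_\eta(1)\to0$ as $\eta\to0$, uniformly in $n$ and $m$. Moreover, the event
\[
\Omega=\Big\{\sum_{i\le n}\psi_J(\theta_i)\le\lambda^2\text{ for all }J\in\mathcal J\Big\}
\]
satisfies $P(\Omega^c)\lesssim\eta^{-1}e^{O(\lambda)-\lambda^2}$.
\end{lemma}

\begin{proof}
By \eqref{Ubound}, the intervals on which $\chi$ is not identically zero have total length $O(h)$. Those within distance $\sqrt\eta\,h$ of $\{0,\pi\}$ contribute $o_\eta(1)h$ to $\int\chi$. On every other interval, the oscillation of $\log v$ is $o_\eta(1)$, because $\log G$ is uniformly continuous and $h\le1$. Since $\chi$ is a $1$-Lipschitz function of $\log v$, the first two assertions follow.

On $J\in\mathcal J$ we have $v\le\xi/(\pi b)$, so $n\rho(J)\lesssim\lambda$. Using $e^t\le1+2t$ on $[0,1]$ and \eqref{psi}, we get $\mathbb E\exp\sum_i\psi_J(\theta_i)\le e^{O(\lambda)}$. Now apply Markov's inequality and $\#\mathcal J\lesssim1/\eta$.
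\end{proof}

\subsection{Two known inequalities}

\begin{theorem}[{\cite[Theorem 1.1]{TY}}]\label{thm:TY}
Let $f$ be a trigonometric polynomial of degree at most $N$. If $|f|\le1$ on $[-\pi,\pi]$ outside a set of measure at most $s\in(0,2\pi)$, then $\max|f|\le T_{2N}(\sec(s/4))$.
\end{theorem}

The next lemma is classical \cite{DS,Beu}. We recall the proof because we need the constant to be uniform.

\begin{lemma}\label{lem:Beu}
Let $\epsilon,s,L>0$. Suppose that the points of $Z\subset\mathbb R$ are at mutual distance at least $s$, and that every interval of length $R$ contains at least $(1+\epsilon)R/\pi-L$ of them. Then
\[
\sup_{\mathbb R}|f|\lesssim_{\epsilon,s,L}\sup_Z|f|
\]
for every entire $f$ of exponential type at most $1+\epsilon/2$ that is bounded on $\mathbb R$.
\end{lemma}

\begin{proof}
Otherwise, after translations, there are such $Z_k$ and $f_k$ with $\sup_{\mathbb R}|f_k|=1$, $|f_k(0)|\ge\frac12$ and $\sup_{Z_k}|f_k|\to0$. Since $|f_k(z)|\le e^{(1+\epsilon/2)|\operatorname{Im}z|}$, a subsequence converges locally uniformly to an $f$ with the same bound and with $|f(0)|\ge\frac12$. By separation, $f$ has at least $2(1+\epsilon)R/\pi-L$ distinct zeros in $[-R,R]$. Jensen's formula gives
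\[
\tfrac2\pi(1+\epsilon)(R-1)-L\log R\le\tfrac2\pi(1+\epsilon/2)R+\log2,
\]
which is false for large $R$.
\end{proof}

\section{Stability and local counts of nodes}\label{sec:count}

\subsection{A necessary condition}

\begin{lemma}\label{lem:hole}
Let $0<\eta<1$, and let $J\subset[0,\pi]$ be an interval of length $\pi\ell/m$, with $\ell$ sufficiently large in terms of $\eta$ and $M$. If $Z\subset J$ has at most $(1-\eta)\ell$ points, then there is $p\in\mathbb P_m$ with $\|p\|_\infty\ge1$ such that $p(\cos\theta)=0$ on $Z$ and
\[
|p(\cos\theta)|\le e^{-\eta^2\ell/200}\psi_J(\theta),\qquad\theta\in[0,\pi]\setminus J .
\]
\end{lemma}

\begin{proof}
For odd $r$, let $S_r(t)=\sin(rt/2)/(r\sin(t/2))$. This is an even trigonometric polynomial of degree $(r-1)/2$, and $|S_r(t)|\le\min\{1,\pi/(r|t|)\}$ for $|t|\le\pi$.

Put $w=\eta|J|/8$ and $N=\lfloor(1-\eta/4)m\rfloor$. Choose an odd $r\in[e\pi/w,2e\pi/w]$, and let $s=\lfloor\eta m/(2r)\rfloor$. For large $\ell$,
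\[
s\ge\frac{\eta^2\ell}{32e}-1\ge\frac{\eta^2\ell}{100}\ge M .
\]
The polynomial $H=S_{2N+1}S_r^s$ has degree at most $m$, and $|H(t)|\le(w/(e|t|))^s$ for $0<|t|\le\pi$.

Let $J'$ be the closed interval obtained by removing length $w$ from both ends of $J$. Let $t_1,\dots,t_k$ be the multiples of $2\pi/(2N+1)$ in $J'$. Since $\ell\le m$, for large $\ell$ we have
\[
(1-\eta)\ell<(1-\eta/2)\ell-2\le k\le2\ell .
\]
We can therefore choose real numbers $c_j$, with $\max|c_j|=1$, such that
\[
f(\theta)=\sum_{j=1}^kc_j\big(H(\theta-t_j)+H(\theta+t_j)\big)
\]
vanishes on $Z$. As $f$ is even, $f(\theta)=p(\cos\theta)$ for some $p\in\mathbb P_m$. Also $f(t_j)=c_j$, so $\|p\|_\infty\ge1$.

If $\theta\in[0,\pi]\setminus J$, then both $\theta\pm t_j$ are at distance at least $w+\dist(\theta,J)$ from $2\pi\mathbb Z$. Thus $|f(\theta)|\le4\ell e^{-s}(1+\dist(\theta,J)/w)^{-s}$, which implies the claim.
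\end{proof}

\begin{corollary}\label{cor:nec}
Let $0<\eta<1$, let $J\subset[0,\pi]$ be an interval with $|J|\ge\eta h$, and let $\lambda$ be sufficiently large in terms of $\eta$ and $\mu$. Suppose that a set of at least $n$ nodes satisfies $\sum_i\psi_J(\theta_i)\le2\lambda^2$ and $\kappa\le e^{\eta^3\lambda/1000}$. Then $J$ contains more than $(1-\eta)m|J|/\pi$ nodes.
\end{corollary}

\begin{proof}
If not, apply Lemma \ref{lem:hole} to the nodes in $J$, with $\ell\ge\eta\lambda/\pi$. This gives $B\ge e^{\eta^3\lambda/(200\pi)}$. By \eqref{nik}, it also gives $\kappa_2^2\gtrsim\lambda^{-a-2}e^{\eta^3\lambda/(100\pi)}$. For large $\lambda$, both quantities exceed $e^{\eta^3\lambda/1000}$.
\end{proof}

\subsection{A sufficient condition}
Let $q\ge10$ and $1\le L\le m$ be integers, and put $\epsilon=1/q$. Divide $[0,\pi]$ into $qm$ equal \emph{cells}. The \emph{core} of a cell is the concentric closed interval of relative length $1-\epsilon$. Group consecutive cells into \emph{blocks} of between $qL$ and $2qL$ cells.

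A core $I$ is \emph{loaded} if it contains more than $\epsilon n\rho(I)$ nodes. A block is \emph{full} if at least a fraction $\epsilon(1+\epsilon)$ of its cores are loaded. Adding nodes preserves both properties.

\begin{lemma}\label{lem:suf}
If a set of at most $3n$ nodes makes every block full, then $\kappa\lesssim_{\epsilon,L}1$.
\end{lemma}

\begin{proof}
Let $p\in\mathbb P_m$ and $f(\theta)=p(\cos\theta)$. In each loaded core $I$, choose a node $z_I$ at which $|f|$ is smallest. Let $Z$ consist of all points $m(\pm z_I+2\pi j)$ with $j\in\mathbb Z$. These points are $\epsilon^2\pi$-separated. A block of length $\pi\ell/m$ contributes at least $(1+\epsilon)\ell$ of the $z_I$, and $\ell\le2L$. So an interval of length $R$ contains at least $(1+\epsilon)R/\pi-8L$ points of $Z$.

Fix $\theta\in[0,\pi]$ and write $\sinc t=(\sin t)/t$. Apply Lemma \ref{lem:Beu} to the function $t\mapsto f(t/m)\sinc^M\!\big(\epsilon(t-m\theta)/(2M)\big)$. Among the points $\pm z_I+2\pi j$, the point $z_I$ is nearest to $\theta$. Hence
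\[
|f(\theta)|\lesssim_{\epsilon,L}\max_I\frac{|f(z_I)|}{(1+m|\theta-z_I|)^M}\lesssim_\epsilon\max_I|f(z_I)|\psi_I(\theta).
\]
This bounds $B$. Squaring, integrating and using \eqref{psi}, we also get
\[
\|p\|^2\lesssim_{\epsilon,L}\sum_I\rho(I)|f(z_I)|^2\le\frac1{\epsilon n}\sum_i|f(\theta_i)|^2,
\]
which bounds $\kappa_2$.
\end{proof}

\begin{lemma}\label{lem:poi}
Let $\lambda\ge1$, and let the nodes form a Poisson process whose intensity is integrable and at least
\[
\max\{(1+5\epsilon)m/\pi,\ 4\epsilon nv\}.
\]
A core $I$ with expected count $\Lambda_I$ is unloaded with probability at most $e^{-\Lambda_I/3}$. If $p_j$ is the probability that the $j$th block is not full, then
\[
p_j\le e^{-c_\epsilon L},\qquad\sum_jp_j^{1/2}\lesssim_\epsilon\lambda e^{-c_\epsilon L},
\]
where $c_\epsilon>0$ depends only on $\epsilon$ and $\mu$.
\end{lemma}

\begin{proof}
In this proof, $c$ denotes positive constants depending on $\epsilon$ and $\mu$. We have $\Lambda_I\ge\Lambda_0:=\epsilon(1-\epsilon)(1+5\epsilon)$, and $\Lambda_0\le2\epsilon$. An unloaded core has at most $\Lambda_I/4$ nodes. That event has probability $e^{-\Lambda_I}$ if $\Lambda_I<4$, and at most $e^{-\Lambda_I/3}$ in all cases, by Chernoff's bound. So its probability is at most $\exp(-\max\{\Lambda_0,\Lambda_I/3\})$.

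Let $d_j$ be the distance from the $j$th block to $\{0,\pi\}$. By \eqref{doubling}, its cores are unloaded independently, each with probability at most $e^{-y_j}$, where
\[
y_j=\max\{\Lambda_0,\ c(d_j/h)^a\}.
\]
The block fails to be full only if more than a fraction $\zeta=1-\epsilon(1+\epsilon)$ of its cores are unloaded. Since $1-e^{-\Lambda_0}\ge\Lambda_0(1-\epsilon)\ge\epsilon(1+2\epsilon)$, we have $e^{-\Lambda_0}<\zeta$. The binomial Chernoff bound gives $p_j\le\exp(-qL\,D(y_j))$, where
\[
D(y)=\zeta\log\frac{\zeta}{e^{-y}}+(1-\zeta)\log\frac{1-\zeta}{1-e^{-y}} .
\]
The ratio $D(y)/y$ is continuous and positive on $[\Lambda_0,\infty)$ and tends to $\zeta$ at infinity. Thus $p_j\le e^{-cLy_j}$, and so $p_j^{1/2}\le e^{-cL}e^{-c(d_j/h)^a}$.

If $i$ blocks separate the $j$th block from the nearer endpoint, then $d_j/h\ge i/\lambda$. It remains to use $\sum_{i\ge0}e^{-c(i/\lambda)^a}\lesssim_\epsilon\lambda$.
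\end{proof}

\section{The proof of Theorem \ref{thm:below} and Theorem \ref{thm:repair}}\label{sec:below}

By Lemma \ref{lem:F}, $nF(\xi)\asymp n\Delta(\xi)\asymp\lambda$. It therefore suffices to make all errors smaller than an arbitrarily small multiple of $\lambda$.

\begin{proof}[Proof of Theorem \ref{thm:below}]
\textbf{Upper bound.} Apply Lemma \ref{lem:step} with $\chi=U_\xi$, and let $c=\eta^3/1000$. On $\Omega\cap\{\kappa\le e^{c\lambda}\}$, Corollary \ref{cor:nec} applies to every $J\in\mathcal J$. Hence
\[
\sum_{i\le n}U_\xi(\theta_i)\ge(1-\eta)\frac m\pi\sum_{J\in\mathcal J}\chi_J|J|\ge\frac m\pi\int_0^\pi U_\xi-o_\eta(1)\lambda .
\]
Now $\mathbb Ee^{U_\xi(\theta_1)}=\int ve^{U_\xi}=1/b_\xi$. Markov's inequality and \eqref{Fformula} give
\[
P(\kappa\le e^{c\lambda})\le\exp\big(-nF(\xi)+o_\eta(1)\lambda\big)+P(\Omega^c).
\]
Choose $\eta$ small, and then $\lambda_0$ large.

\textbf{Lower bound.} Take $\epsilon=1/q$ so small that $(1+7\epsilon)\xi_0\le\xi_1$ and $4\epsilon\le(1-\epsilon)(1-\xi_1)$. Put $\xi'=(1+7\epsilon)\xi$. Convexity of $F$ on $[\xi,\xi\xi_1/\xi_0]$ gives
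\begin{equation}\label{conv}
nF(\xi')\le nF(\xi)+O(\epsilon\lambda).
\end{equation}
Let $Q$ be the law under which the angles are i.i.d.\ with density $u_{\xi'}$. Let $\mathcal A$ be the event that $\theta_1,\dots,\theta_n$ make every block full.

Take an independent Poisson variable $N$ with mean $(1-\epsilon)n$. Under $Q$, the first $N$ angles form a Poisson process with intensity $(1-\epsilon)nu_{\xi'}$. This intensity satisfies the hypothesis of Lemma \ref{lem:poi}, because $(1-\epsilon)(1+7\epsilon)\ge1+5\epsilon$ and $b_{\xi'}\ge1-\xi_1$. Distinct blocks are independent for this process, and $N>n$ has probability at most $e^{-\epsilon^2n/2}$. Since $\lambda\le n$, for large $L$ we obtain
\begin{equation}\label{QA}
Q(\mathcal A)\ge\prod_j(1-p_j)-e^{-\epsilon^2n/2}\ge e^{-r_L\lambda}-e^{-\epsilon^2\lambda/2},
\end{equation}
where $r_L=O_\epsilon(e^{-c_\epsilon L})$.

The logarithm of the likelihood ratio is
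\[
Y=\sum_{i\le n}\log\frac{u_{\xi'}(\theta_i)}{v(\theta_i)}=\sum_{i\le n}U_{\xi'}(\theta_i)+n\log b_{\xi'},
\]
and $\mathbb E_QY=nF(\xi')$. Note that $u_{\xi'}=\xi'/\pi$ wherever $U_{\xi'}>0$, and that $e^t\le1+t+t^2e^t$ for $t\ge0$. By \eqref{Ubound}, for $0<s\le1/(2a)$,
\[
\log\mathbb E_Qe^{s(Y-\mathbb E_QY)}\le s^2\,\frac{n\xi'}\pi\int_0^\pi U_{\xi'}^2e^{U_{\xi'}/(2a)}\lesssim s^2\lambda .
\]
Taking $s$ to be a small multiple of $\epsilon$, we find $c'>0$, independent of $L$, such that
\[
Q\big(Y>nF(\xi')+\epsilon\lambda\big)\le e^{-c'\lambda}.
\]

Now fix $L$ so that $r_L<\min\{c',\epsilon^2/2\}$. For large $\lambda$ we have $m\ge L$, and \eqref{QA} shows that $\mathcal A\cap\{Y\le nF(\xi')+\epsilon\lambda\}$ has $Q$-probability at least $e^{-\epsilon\lambda}$. By \eqref{conv},
\[
P(\mathcal A)=\mathbb E_Q\big[e^{-Y}\mathbf 1_{\mathcal A}\big]\ge\exp\big(-nF(\xi)-O(\epsilon\lambda)\big).
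\]
On $\mathcal A$, Lemma \ref{lem:suf} bounds $\kappa$ by a constant independent of $n$ and $m$. Choosing $\epsilon$ small in terms of $\delta$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:repair}]
\textbf{Part (i).} Let $\epsilon=1/q$, and let $N$ be as above. To $\theta_1,\dots,\theta_N$ add an independent Poisson process $\Pi$ with intensity
\[
\big((1+5\epsilon)m/\pi-(1-\epsilon)nv\big)_+ .
\]
This intensity vanishes outside $\{v\le2\xi/\pi\}$, a set of measure $O(h)$. On that set it is at most $(m/\pi-nv)_++7\epsilon m/\pi$. Hence $\#\Pi\le n\Delta(\xi)+O(\epsilon\lambda)$ with probability tending to one.

The union of the two processes satisfies the hypothesis of Lemma \ref{lem:poi}. In every block that is not full, load each unloaded core $I$ by adding $\lfloor\epsilon n\rho(I)\rfloor+1\le1+\Lambda_I$ points. Let $R_j$ be the number added to the $j$th block. The $R_j$ are independent and integer valued.

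Since $(1+\Lambda)e^{-\Lambda/12}$ is bounded, the variables $(1+\Lambda_I)\mathbf 1_{\{I\text{ unloaded}\}}$ are uniformly bounded in $L^4$. The Cauchy--Schwarz inequality then gives $\mathbb ER_j^2\lesssim(qL)^2p_j^{1/2}$. By Lemma \ref{lem:poi}, we can fix $L$ so that
\[
\sum_j\mathbb ER_j\le\sum_j\mathbb ER_j^2\le\epsilon\lambda .
\]
Chebyshev's inequality shows that $\sum_jR_j\le2\epsilon\lambda$ with probability tending to one. Also $N\le n$ with probability tending to one. On these events, the original sample together with at most $n\Delta(\xi)+O(\epsilon\lambda)$ further points makes every block full. Take $\epsilon$ small and apply Lemma \ref{lem:suf}.

\textbf{Part (ii).} Apply Lemma \ref{lem:step} with $\chi=(1-\pi v/\xi)_+$, and let $c=\eta^3/1000$. The expected number of sample points in $J\in\mathcal J$ is at most $(1-\chi_J)m|J|/\pi$. By Chebyshev's inequality, with probability tending to one, $\Omega$ holds and each $J\in\mathcal J$ contains at most $(1-\chi_J+\eta)m|J|/\pi$ sample points.

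On this event, suppose that adding $k\le n\Delta(\xi)$ points gives $\kappa\le e^{c\lambda}$. For large $\lambda$ we have $k\le\lambda^2$, so Corollary \ref{cor:nec} applies to the enlarged set. Therefore
\[
k\ge\frac m\pi\sum_{J\in\mathcal J}(\chi_J-2\eta)|J|\ge n\Delta(\xi)-o_\eta(1)\lambda .
\]
For small $\eta$, this exceeds $(1-\delta)n\Delta(\xi)$.
\end{proof}

\section{The proof of Theorem \ref{thm:above}}\label{sec:above}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Put $t_C=\arccosh C$.

\textbf{Lower bound.} By reflection, assume $A_+\le A_-$. Fix $t>t_C$ and put $y=\cos(t/m)$. The polynomial $T_m\big((2x+1-y)/(1+y)\big)$ is bounded by $1$ on $[-1,y]$. Its value at $1$ is $T_m\big(1+2\tan^2(t/(2m))\big)$, which tends to $\cosh t$. So for large $m$,
\begin{equation}\label{gap}
B(n,m)>C\quad\text{if $[0,t/m]$ contains no node.}
\end{equation}
This event has probability $(1-\rho([0,t/m]))^n$, and $\rho([0,t/m])\sim K_2(t/m)^{a+1}$. Let $t\downarrow t_C$.

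\textbf{Upper bound.} Here we do not assume $A_+\le A_-$. Fix $0<t<t'<t_C$. Choose an integer $q$ so large that
\[
\frac1{C'}:=\frac1C+\frac\pi q<\frac1{\cosh t'} .
\]
Divide $[0,\pi]$ into $qm$ equal cells, and let $V$ be the union of those that contain no node. We claim that, for large $m$,
\begin{equation}\label{claim}
B(n,m)>C\quad\text{implies}\quad\rho(V)>K_2(t/m)^{a+1}.
\end{equation}

Suppose that $B(n,m)>C$ but $\rho(V)\le K_2(t/m)^{a+1}$. Take $f(\theta)=p(\cos\theta)$, with $p\in\mathbb P_m$, such that $\max|f|=|f(\theta^*)|=1$ and $|f|<1/C$ at all nodes. By Bernstein's inequality, $|f|\le1/C'$ on $[0,\pi]\setminus V$. By reflection, assume $\theta^*\in[0,\pi/2]$.

Let $V'=V\cap[0,3\pi/4]$ and $A'=(a+1)K_2(t/t')^{a+1}$. Since $A'<A_+$, there is $\vartheta>0$ such that $v(\theta)\ge A'\min\{\theta,\vartheta\}^a$ on $(0,3\pi/4]$. This minorant is nondecreasing. For large $m$, the inequality $|V'|>t'/m$ would therefore give
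\[
\rho(V')>\int_0^{t'/m}A'\theta^a\,{\rm d}\theta=K_2(t/m)^{a+1}.
\]
Hence $|V'|\le t'/m$.

Fix an integer $s$ with $\cos^{2s}(\pi/8)\le1/C'$. The trigonometric polynomial $f(\theta)\cos^{2s}((\theta-\theta^*)/2)$ has degree at most $m+s$ and modulus $1$ at $\theta^*$. It is bounded by $1/C'$ on $[-\pi,\pi]\setminus(V'\cup-V')$. Theorem \ref{thm:TY} gives
\[
C'\le T_{2(m+s)}\Big(\sec\frac{t'}{2m}\Big).
\]
The right side tends to $\cosh t'<C'$. This contradiction proves \eqref{claim}.

Finally, fix $\tau\in(0,1)$. For any union $S$ of cells, $P(V=S)\le e^{-n\rho(S)}$. Summing over $S$ gives
\[
\mathbb Ee^{\tau n\rho(V)}\le\prod_{\text{cells }I}\big(1+e^{-(1-\tau)n\rho(I)}\big).
\]
The $i$th cell from the nearer endpoint, $i\ge1$, satisfies $n\rho(I)\gtrsim_qi^an/m^{a+1}$. So the product tends to $1$. By \eqref{claim} and Markov's inequality,
\[
P(B(n,m)>C)\le(1+o(1))\exp\big(-\tau K_2t^{a+1}n/m^{a+1}\big).
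\]
Let $\tau\uparrow1$ and $t\uparrow t_C$.
\end{proof}

\section{The proof of Theorem \ref{thm:LIL} and Corollary \ref{cor:imp}}\label{sec:LIL}

\begin{proof}[Proof of Theorem \ref{thm:LIL}]
Both quantities in \eqref{kappa} are nondecreasing in $m$. When a set of $n$ nodes is enlarged to $n'$ nodes, $B$ does not increase, and $\kappa_2$ is multiplied by at most $\sqrt{n'/n}$. We use the two subsequences
\[
n_j=\lfloor e^{j/\log j}\rfloor,\qquad N_j=(j!)^2 .
\]
They satisfy $n_{j+1}/n_j\to1$, $N_{j-1}/N_j=j^{-2}$, and $\log\log n_j\sim\log\log N_j\sim\log j$. Call $\{x_i:N_{j-1}<i\le N_j\}$ the $j$th batch. The batches are independent.

\textbf{Upper bound in \eqref{limsup}.} Fix $t>1$ and put $m_j=\lfloor t\,\overline m_{n_j}\rfloor$. Let $\lambda_j$ be the value of $\lambda$ for the pair $(n_{j+1},m_j)$. Then $K_1\lambda_j\sim t^{1+1/a}\log j$. Apply Theorem \ref{thm:below} with $(1-\delta)t^{1+1/a}>1$. By \eqref{asym}, the probabilities $P(\kappa(n_{j+1},m_j)\le e^{c\lambda_j})$ are summable.

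Hence, almost surely, for all large $j$ and all $n_j\le n\le n_{j+1}$,
\[
\kappa(n,m_j)>\tfrac12e^{c\lambda_j}\ge(\log n)^{c'},
\]
where $c'>0$ depends on $t$. Thus $m_\kappa(n,C_n)<t\,\overline m_n$ for all large $n$. The same holds with any fixed $C$ in place of $C_n$.

\textbf{Lower bound in \eqref{limsup}.} Fix $0<t<1$ and put $m_j=\lceil t\,\overline m_{N_j}\rceil$. Apply Theorem \ref{thm:below} with $(1+\delta)t^{1+1/a}<1$. It gives a constant $C$ such that, for large $j$, the $j$th batch alone has $\kappa\le C$ in degree $m_j$ with probability at least $1/j$. By the second Borel--Cantelli lemma, almost surely $\kappa(N_j,m_j)\le2C$ for infinitely many $j$. Letting $t\to1$ through rational values in both bounds proves \eqref{limsup}.

\textbf{Lower bound in \eqref{liminf}.} Fix $C>1$ and $0<t<t_C$, and put $m_j=\lceil t\,\underline m_{n_{j+1}}\rceil$. By Theorem \ref{thm:above},
\[
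P(B(n_j,m_j)>C)=j^{-(t_C/t)^{a+1}+o(1)},
\]
which is summable. Hence, almost surely, $m_B(n,C)\ge m_j\ge t\,\underline m_n$ for all large $j$ and all $n_j\le n\le n_{j+1}$.

\textbf{Upper bound in \eqref{liminf}.} By reflection, assume $A_+\le A_-$. Fix $t>t'>t_C$, and put $m_j=\lfloor t\,\underline m_{N_j}\rfloor$ and $I_j=[0,t'/m_j]$. Then
\[
N_j\rho(I_j)\sim(t'/t)^{a+1}\log j .
\]
For large $j$, the $j$th batch avoids $I_j$ with probability at least $1/j$. So almost surely it does so infinitely often. The earlier batches meet $I_j$ with probability $O(j^{-2}\log j)$, so almost surely they do so only finitely often. By \eqref{gap}, $m_B(N_j,C)<t\,\underline m_{N_j}$ for infinitely many $j$.

This proves \eqref{liminf} for all rational $C>1$. Monotonicity in $C$ extends it to every $C>1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:imp}]
Let $1<C'<C<C''$. By Theorem \ref{thm:LIL}, it suffices to show that almost surely, for all large $n$,
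\begin{equation}\label{sandwich}
\Big(1-\frac C{C''}\Big)\sigma^{-m_B(n,C'')-1}\le\mathcal E_n(C)\le\frac{2(1+C)}{\sigma-1}\,\sigma^{-m_B(n,C')} .
\end{equation}

For the lower bound we use the argument of \cite{PTK}. Suppose that $\phi_n$ satisfies \eqref{acc} and $\kappa_\infty(\phi_n)\le C$. Then $\phi_n(0)=0$. For $p\in\mathbb P_m$, Bernstein's bound $\max_E|p|\le\sigma^m\|p\|_\infty$ gives $\|\phi_n(p)\|_\infty\ge(1-\varepsilon\sigma^m)\|p\|_\infty$. Scaling $p$ to zero, we get
\[
C\ge(1-\varepsilon\sigma^m)B(n,m).
\]
Take $m=m_B(n,C'')+1$, which is less than $n$ for large $n$ by \eqref{limsup}. Then $B(n,m)>C''$, and so $\varepsilon\ge(1-C/C'')\sigma^{-m}$.

For the upper bound, take $m=m_B(n,C')$. By the Hahn--Banach theorem, for each $x\in X$ there is $w(x)\in\mathbb R^n$ with
\[
\|w(x)\|_{\ell^1}\le C',\qquad p(x)=\sum_iw_i(x)p(x_i)\quad\text{for all }p\in\mathbb P_m .
\]
Let $l(y)$ be the vector of Lagrange basis polynomials for $x_1,\dots,x_n$, evaluated at $y$. The vector $w(x)+l(y)-l(x)$ represents evaluation at $y$ on $\mathbb P_m$. It is continuous in $y$ and has $\ell^1$ norm at most $C$ for $y$ near $x$.

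A partition of unity now gives continuous weights on $X$ with the same two properties. They define a linear procedure $\phi_n$ that reproduces $\mathbb P_m$ and has $\kappa_\infty(\phi_n)\le C$. Its error is at most $1+C$ times the best uniform approximation error from $\mathbb P_m$. The latter is at most $\frac{2}{\sigma-1}\sigma^{-m}\max_E|f|$ by \cite[Theorem 8.2]{Tre}. This proves \eqref{sandwich}.
\end{proof}

\end{document}
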